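# VARYING QUANTILE REGRESSION AT THE BOUNDARY: MINIMAX RATES WITH AN ONLINE SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study kernel quantile regression as the level tends to 1, so that the target is the upper boundary of the conditional distribution. We determine the exact minimax $L^1$ rate in terms of the eigenvalues of the kernel and the mass near the boundary. The rate has three regimes and can be arbitrarily close to $1/T$. It is attained in one pass by an explicit recursion, with no moment condition on the outputs and no condition on the eigenfunctions.

**Keywords:** quantile regression; support boundary; reproducing kernel Hilbert space; online algorithm; minimax rate

**2020 MR Subject Classification:** 62G08; 62L20; 62C20

## 1 Introduction

We study online quantile regression when the level moves to the end of its range. Let $X$ be a separable metric space, and let $(x_t,y_t)$, $1\le t\le T$, be independent samples from a Borel probability measure $\rho$ on $X\times\mathbb R$. Write $\rho_X$ for its marginal and $\rho_x$ for its conditional distributions. The quantile function $f_{\rho,\tau}$ is usually learned with the pinball loss $\phi_\tau(u)=\max\{(1-\tau)u,-\tau u\}$. Throughout, $K$ is a Mercer kernel with $K(x,x)\le1$, $\mathcal H_K$ is its reproducing kernel Hilbert space, and $K_x=K(x,\cdot)$.

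Much is known for a fixed level $0<\tau<1$. Suppose that $f_{\rho,\tau}\in\mathcal H_K$, the eigenvalues of the kernel decay like $j^{-1/p}$, and the outputs are bounded, with a density bounded below near the quantile. Then the batch method of Steinwart and Christmann [2] has $L^2$ error of order $T^{-1/(2+2p)}$, the optimal order for least squares [3]. Hu, Xiang and Zhou [4] analysed an online kernel method. Optimal online rates are now known for linear models [5] and additive models [6].

Wang and Yin [1] allowed unbounded outputs, let the level vary with time, and asked what part $\tau$ plays. Their recursion is $f_1=0$ and
$$f_{t+1}=(1-\lambda_t\eta_t)f_t-\eta_t\big(1-\tau_t-\mathbf 1\{y_t\ge f_t(x_t)\}\big)K_{x_t},\qquad \tau_t\to\tau. \tag{1.1}$$

At an interior level one could simply take $\tau_t=\tau$. At $\tau=1$ this is no longer possible, since every function above the support minimizes the risk of $\phi_1$. The target is then
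$$f^*(x)=f_{\rho,1}(x)=\sup\operatorname{supp}\rho_x,$$
known as the support boundary or production frontier.

Boundary estimation is a nonregular problem. For Hölder boundaries in Euclidean space, minimax rates go back to [7, 8], adaptive estimators are given in [9], and posterior contraction is studied in [10]. Levels tending to an endpoint are treated in [11] for linear models and in [12] for local smoothers. All these are batch methods. We know of no earlier minimax theory of the boundary under spectral assumptions, and of no online kernel method attaining the nonregular rates. We provide both.

To find the algorithm, consider the implicit form of (1.1) without regularization. It minimizes $\eta\phi_\tau(f(x_t)-y_t)+\frac12\|f-f_t\|_K^2$. The minimizer adds to $f_t$ a multiple of $K_{x_t}$, whose coefficient is $(y_t-f_t(x_t))/K(x_t,x_t)$ clipped to $[-(1-\tau)\eta,\tau\eta]$. We let $\tau\to1$ with $\gamma=(1-\tau)\eta$ fixed. We also shrink the kernel whenever an output exceeds the prediction.

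**Definition 1** Let $0<\gamma\le1$, $\sigma\ge0$ and $\theta>0$. Start from $f_1=0$ and $K^{(1)}=K$. At time $t$ put
$$s_t=K^{(t)}(x_t,x_t),\quad v_t=s_t+\sigma,\quad \hat y_t=f_t(x_t)-\gamma s_t,\quad a_t=(y_t-\hat y_t)_+,$$
and update
$$\begin{aligned}
f_{t+1}&=f_t+\Big(\frac{a_t}{v_t}-\gamma\Big)K^{(t)}_{x_t},\\
K^{(t+1)}(x,x')&=K^{(t)}(x,x')-\frac{\theta\,\mathbf 1\{a_t>0\}}{v_t+\theta s_t}K^{(t)}(x,x_t)K^{(t)}(x_t,x').
\end{aligned}\tag{1.2}$$
If $v_t=0$, nothing is changed. The output is $\bar f_T=\frac1T\sum_{t=1}^Tf_t$.

The step on an exceedance is of passive-aggressive type [13]. The change of kernel is a space dilation in the sense of Shor [14], to whom we owe the idea that a long enough step pays for a dilation. Related selective updates occur in set-membership identification [15] and in second-order classification [16, 17]. Our use of determinants to count updates follows [16].

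In place of a moment hypothesis we assume the following. Put $F_x(u)=\rho_x(\{y:y>f^*(x)-u\})$, so that $F_x(u)=0$ for $u\le0$.

**Boundary Hypothesis** The function $f^*$ is finite, and there are $\nu>0$ and $0<c_1\le1\le c_2$ such that, for all $x$,
$$F_x(u)\ge c_1u^\nu\quad(0<u\le1),\qquad F_x(2u)\le c_2F_x(u)\quad(u>0). \tag{1.3}$$

The first inequality is the one-sided form of the type condition in [1, 2], with type $\nu+1$. Both inequalities hold if $F_x(u)\asymp u^\nu$ near zero, uniformly in $x$. A density that jumps at the boundary has $\nu=1$. The distribution $\rho_x$ need not depend continuously on $x$, and its lower tail may be arbitrarily heavy. Where we say so, we also assume
$$F_x(u)\le c_3u^\nu\qquad(u>0). \tag{1.4}$$

## 2 Main Result and Error Analysis

From now on (1.3) holds and $0<\theta\le1/(16c_2)$ is fixed. We measure the error in $L^1_{\rho_X}$, which is the measure of the region between the estimated and the true boundary. The letters $C,c$ denote positive constants that depend only on $\theta$ and the constants in the assumptions.

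**Definition 2** For a probability measure $\pi$ on $X$, let $L_\pi=\int K_x\otimes K_x\,d\pi$ have eigenvalues $\mu_j$, and put
$$\Gamma_\pi(u)=\log\det(I+uL_\pi)=\sum_j\log(1+u\mu_j).$$
For $R,Q>0$ and $0<p\le1$, let $\mathcal P$ be the class of measures $\rho$ satisfying (1.3) and
$$\|f^*\|_K\le R,\qquad \Gamma_{\rho_X}(u)\le Qu^p\quad(u>0). \tag{2.1}$$

For $p<1$, the last condition follows from $\mu_j=O(j^{-1/p})$. For $p=Q=1$ it always holds. For $T\ge3$ define
$$r_T=\begin{cases}T^{-1/(\nu+2p)},&\nu+p>1,\\[2pt] (\log T/T)^{1/(1+p)},&\nu+p=1,\\[2pt] T^{-(2-p)/(2+\nu p)},&\nu+p<1.\end{cases} \tag{2.2}$$
Our main theorem says that $r_T$ is the minimax rate and that one pass attains it.

**Theorem 1** (a) For every kernel, algorithm (1.2) with $\sigma=0$ and $\gamma=1/(Tr_T)$ satisfies
$$\sup_{\rho\in\mathcal P}\mathbb E\|\bar f_T-f^*\|_{L^1_{\rho_X}}\le Cr_T .$$

(b) Let $K$ be the linear kernel on the unit ball of $\ell^2$, and let $c_1\le2^{-\nu}$ and $c_2\ge4^\nu$. For all large $T$, every estimator $\hat f$, online or batch, satisfies
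$$\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f^*\|_{L^1_{\rho_X}}\ge cr_T .$$
This remains true if (1.4) is imposed with $c_3=1$.

For $\nu=1$ the rate is $T^{-1/(1+2p)}$, compared with $T^{-1/(2+2p)}$ at interior levels. It is faster than $T^{-1/2}$ whenever $\nu+2p<2$. The change at $\nu+p=1$ occurs because the hardest boundaries begin to concentrate on rare inputs. The logarithm on that line is necessary.

Part (a) follows from a general error bound, which allows arbitrary input sequences and boundaries outside $\mathcal H_K$. Define the sample error
$$\Psi_\pi(\gamma,T)=\int_0^{\gamma^{1/(1+\nu)}}\min\Big\{1,\frac{\Gamma_\pi(\gamma T/u)}{Tu^\nu}\Big\}\,du .$$

**Theorem 2** Let $g\in\mathcal H_K$, $\Delta=g-f^*$ and $\delta=(\gamma\sigma)^{1/(1+\nu)}\le1$. Let $x_1,\dots,x_T$ be any fixed inputs, with empirical measure $\pi$, and let $y_t\sim\rho_{x_t}$ be independent. Then
$$\frac1T\sum_{t=1}^T\mathbb E|f_t(x_t)-f^*(x_t)|\le\frac{\|g\|_K^2}{\gamma T}+C\Big\{\Psi_\pi(\gamma,T)+\delta+\int\frac{\Delta(x)^2F_x(|\Delta(x)|)}{\delta^{1+\nu}}\,d\pi\Big\}. \tag{2.3}$$
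When $\sigma=0$ we require $g=f^*$ and omit the last two terms. For inputs drawn from $\rho_X$, the right side with $\pi=\rho_X$ bounds $\mathbb E\|\bar f_T-f^*\|_{L^1_{\rho_X}}$.

**Corollary 1** (a) Let $K$ be the linear kernel on the unit ball of $\mathbb R^N$, let $f^*$ be linear, and let $\nu=1$. With $\gamma=1$ and $\sigma=0$, every input sequence satisfies
$$\sum_{t=1}^T\mathbb E|f_t(x_t)-f^*(x_t)|\le\|f^*\|_K^2+CN\log^2T .$$

(b) Let $X=[0,1]^d$, let $f^*$ lie in a Hölder ball of any order $s>0$, let $\nu\ge1$, and assume (1.4). Take a Matérn kernel with $\mathcal H_K=H^{s+d/2}(X)$. Put $\delta=T^{-s/(\nu s+d)}$, $\gamma=\delta^{\nu-1}$ and $\sigma=\delta^2$. Then, for every $\rho_X$,
$$\mathbb E\|\bar f_T-f^*\|_{L^1_{\rho_X}}\le CT^{-s/(\nu s+d)} .$$

Part (b) is the classical batch rate [7, 8]. Here it is reached in one pass and with no assumption on the input distribution.

The parameter $\gamma$ can also be chosen from the data. Let $n=\lceil\log_2T\rceil+1$, and process the sample in consecutive stages $k=0,\dots,n-1$. Stage $k$ runs (1.2) afresh with $\gamma=2^{-k}$ and $\sigma=0$. For $k<n-1$, it ends once the sum over the stage of
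$$b_t=\min\{a_t^2/s_t,R^2\}$$
reaches $4R^2/\theta$, where $0/0=0$. The output $\bar f_T$ is the mean of all $T$ functions used for prediction.

**Theorem 3** This procedure uses only $R$, $\theta$ and $T$. For all $\nu,p,Q,c_1$ and all large $T$,
$$\sup_{\rho\in\mathcal P}\mathbb E\|\bar f_T-f^*\|_{L^1_{\rho_X}}\le Cr_{T/n}.$$

Finally, when nothing is assumed about the eigenvalues, as in [1], recursion (1.1) itself is optimal with a suitable level $\tau_t\to1$.

**Proposition 1** Assume (1.4) and $\|f^*\|_K\le R$. In (1.1) take
$$\eta_t=t^{-1/(\nu+2)},\qquad \tau_t=1-\tfrac14c_1\eta_t^\nu,\qquad \lambda_t\eta_t=\frac1{t+1}.$$
Then the mean of $f_t$ over $T/2<t\le T$ has expected $L^1_{\rho_X}$ error at most $CT^{-1/(\nu+2)}$. This is the minimax rate for $p=1$.

All our bounds concern averages of iterates or cumulative errors. We make no claim about the last iterate.

## 3 Proof of Main Theorems

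We first fix the inputs. Let $\mathbb E_t$ denote expectation over $y_t$ given the past. Define operators on $\mathcal H_K$ by
$$A_1=I,\qquad A_{t+1}=A_t+\frac{\theta\,\mathbf 1\{a_t>0\}}{v_t}K_{x_t}\otimes K_{x_t}.$$
The Sherman–Morrison formula gives $K^{(t)}_x=A_t^{-1}K_x$. In particular $s_t=\langle A_t^{-1}K_{x_t},K_{x_t}\rangle_K\le1$. Write $\|f\|_t^2=\langle A_tf,f\rangle_K$ and
$$V_t=\|f_t-g\|_t^2,\qquad h_t=f^*(x_t)-\hat y_t,\qquad q_t=\frac{h_t^2F_{x_t}(h_t)}{v_t},\qquad \Delta_t=\Delta(x_t).$$
These quantities are determined before $y_t$ is seen. With $\zeta_t=f^*(x_t)-y_t\ge0$ we have
$$a_t=(h_t-\zeta_t)_+,\qquad |f_t(x_t)-f^*(x_t)|\le2|h_t|+\gamma s_t. \tag{3.1}$$
Since $a_t\le(h_t)_+$ and $A_{t+1}\preceq(1+\theta)A_t$, induction shows that $a_t,h_t,q_t,V_t$ are bounded for fixed inputs. Thus no moment of $y$ is needed.

The first lemma shows that the upward step pays for the dilation on average.

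**Lemma 1** In the setting of Theorem 2,
$$2|h_t|+\gamma s_t+\frac{\theta q_t}\gamma\le\frac{V_t-\mathbb E_tV_{t+1}}\gamma+4(h_t)_++2|\Delta_t|+C\frac{\Delta_t^2F_{x_t}(|\Delta_t|)}{\gamma\sigma}. \tag{3.2}$$
The last two terms are absent when $g=f^*$.

**Proof** We drop the index $t$ from scalars and write $F=F_{x_t}$. If $v=0$, then $K_{x_t}=0$ and $g=f^*$, so all terms vanish. Suppose $v>0$.

Put $f'=f_t-\gamma A_t^{-1}K_{x_t}$. Then $(f'-g)(x_t)=-(h+\Delta)$. Expanding $f_t-g=(f'-g)+\gamma A_t^{-1}K_{x_t}$ gives
$$\|f'-g\|_t^2=V_t+2\gamma(h+\Delta)-\gamma^2s. \tag{3.3}$$
If $a=0$, this equals $V_{t+1}$. If $a>0$, then $a\le h$ and
$$V_{t+1}-\|f'-g\|_t^2=\frac1v\Big\{-2a(h+\Delta)+\frac{a^2s}v+\theta\Big(h-\frac{as}v+\Delta\Big)^2\Big\}.$$
Here $a^2s/v\le ah$, $0\le h-as/v\le h$ and $2a|\Delta|\le ah/2+2\Delta^2$. Hence the expression in braces is at most
$$-\tfrac12ah+2\theta h^2+3\Delta^2 .$$

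The event $a>0$ has probability $F(h)$. For $h>0$, (1.3) gives
$$\mathbb E_ta\ge\frac h2F(h/2)\ge\frac{hF(h)}{2c_2}\ge8\theta hF(h).$$
Consequently
$$\mathbb E_tV_{t+1}-\|f'-g\|_t^2\le\frac{F(h)}v(3\Delta^2-2\theta h^2)\le-\theta q+\frac{3\Delta^2F(\sqrt{3/\theta}\,|\Delta|)}v .$$
The second inequality follows by distinguishing whether $3\Delta^2\le\theta h^2$.

By (1.3), $F(\sqrt{3/\theta}\,|\Delta|)\le CF(|\Delta|)$. Now insert (3.3), and use $v\ge\sigma$ and $2h=4h_+-2|h|$. This proves (3.2). ∎

It remains to control $4(h_t)_+$. The term $\theta q_t/\gamma$ absorbs it unless $v_t$ is large compared with $h_t$. The next lemma counts those times at every depth below the boundary. Put
$$G(u)=\min\{u,1\}^\nu,\qquad B=\frac8{\theta c_1},$$
so that $F_x(u)\ge c_1G(u)$ for all $u>0$. We use the standard fact that $A\mapsto\log\det(I+A)$ is increasing and concave on positive trace-class operators.

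**Lemma 2** Suppose that the run consists of at most $n$ consecutive stages, possibly of random lengths. In each stage the kernel starts from $K$ and is updated as in (1.2). The predictions $\hat y_t$ and the decisions to restart may be any functions of the past. Let $0<\gamma\le1$, $\delta=(\gamma\sigma)^{1/(1+\nu)}\le1$ and
$$W_t=h_t\,\mathbf 1\{h_t>0,\ h_tG(h_t)\le B\gamma v_t/2\}.$$
Then
$$\frac1T\sum_{t=1}^T\mathbb EW_t\le C\{\delta+\Psi_\pi(\gamma,T/n)\}. \tag{3.4}$$

**Proof** Let $u>\delta$ and suppose that $W_t>Bu$. Then $\gamma v_t>2uG(u)$. Since $\gamma v_t=\gamma s_t+\delta^{1+\nu}\le2$, this forces $u<1$. It follows that $\gamma s_t>u^{1+\nu}>\gamma\sigma$. Therefore
$$u<\gamma^{1/(1+\nu)},\qquad \frac{s_t}{v_t}\ge\frac12,\qquad \frac\theta{v_t}\le\frac\gamma{u^{1+\nu}} . \tag{3.5}$$

Fix $u\in(\delta,\gamma^{1/(1+\nu)})$. Generate the $\zeta_t$ by the quantile transform from independent uniform variables $U_t$. By (1.3), $U_t<c_1u^\nu$ implies $\zeta_t<u$. Let
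$$\mathcal I=\{t:W_t>Bu,\ U_t<c_1u^\nu\}.$$
Every $t\in\mathcal I$ has $a_t>0$. Since $W_t$ is independent of $U_t$,
$$\mathbb E|\mathcal I|=c_1u^\nu\sum_t\mathbb P(W_t>Bu). \tag{3.6}$$

Within one stage, let $D_t$ be the identity plus the sum of $\theta v_i^{-1}K_{x_i}\otimes K_{x_i}$ over the earlier times $i\in\mathcal I$ of that stage. Then $D_t\preceq A_t$. Each $t\in\mathcal I$ therefore multiplies $\det D_t$ by
$$1+\frac\theta{v_t}\langle D_t^{-1}K_{x_t},K_{x_t}\rangle_K\ge1+\frac{\theta s_t}{v_t}\ge1+\frac\theta2\ge e^{\theta/4}.$$

Let $\Sigma_k$ be the sum of $\mathbf 1\{U_t<c_1u^\nu\}K_{x_t}\otimes K_{x_t}$ over stage $k$, with $\Sigma_k=0$ for an unused stage. By (3.5), monotonicity and concavity,
$$\frac\theta4|\mathcal I|\le\sum_k\log\det\Big(I+\frac{\gamma\Sigma_k}{u^{1+\nu}}\Big)\le n\log\det\Big(I+\frac\gamma{nu^{1+\nu}}\sum_k\Sigma_k\Big).$$
The operator $\sum_k\Sigma_k$ does not depend on the algorithm, and its mean is $c_1u^\nu TL_\pi$. Put $m=T/n$. Jensen's inequality and (3.6) give
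$$\frac1T\sum_t\mathbb P(W_t>Bu)\le\frac4{\theta c_1}\cdot\frac{\Gamma_\pi(\gamma m/u)}{mu^\nu}.$$
The left side is also at most 1. By (3.5), it vanishes for $u>\max\{\delta,\gamma^{1/(1+\nu)}\}$. Since $\mathbb EW_t=B\int_0^\infty\mathbb P(W_t>Bu)\,du$, we obtain (3.4). ∎

**Proof of Theorem 2** If $h_t>0$ and $h_tG(h_t)>B\gamma v_t/2$, then $\theta q_t/\gamma\ge4h_t$. Hence in every case
$$4(h_t)_+\le\theta q_t/\gamma+4W_t .$$
When $\delta>0$, (1.3) also gives
$$|\Delta_t|\le\delta+\frac{\Delta_t^2F_{x_t}(|\Delta_t|)}{c_1\delta^{1+\nu}} .$$
Insert these bounds in (3.2), take expectations and sum over $t$. The terms $V_t$ telescope, and $V_1=\|g\|_K^2$. Lemma 2 with $n=1$ and (3.1) now give (2.3).

For random inputs, apply (2.3) conditionally on the inputs. Concavity gives $\mathbb E\Gamma_\pi\le\Gamma_{\rho_X}$, and hence $\mathbb E\Psi_\pi\le\Psi_{\rho_X}$. As $f_t$ is independent of $x_t$,
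$$\mathbb E|f_t(x_t)-f^*(x_t)|=\mathbb E\|f_t-f^*\|_{L^1_{\rho_X}}.$$
Convexity of the norm completes the proof. ∎

For the lower bound we use Assouad's method. As in [8], we alter the conditional distribution only in a thin layer at the boundary.

**Lemma 3** Let $\psi_j$, $j\in J$, be finitely many bounded functions which, $\rho_X$-almost everywhere, are nonnegative and have disjoint supports. Assume $T\int\psi_j^\nu\,d\rho_X\le1/2$ for each $j$. For $\omega\in\{0,1\}^J$ put $f_\omega=\sum_j\omega_j\psi_j$.

There are measures $\rho^\omega$ with marginal $\rho_X$ and boundary $f_\omega$ that satisfy (1.3) and (1.4) with $c_1=2^{-\nu}$, $c_2=4^\nu$ and $c_3=1$, and for which every estimator obeys
$$\max_\omega\mathbb E_\omega\|\hat f-f_\omega\|_{L^1_{\rho_X}}\ge\frac14\sum_j\|\psi_j\|_{L^1_{\rho_X}} .$$

**Proof** Let $\zeta$ be independent of $x$, with distribution function $G$. Define $\rho^\omega$ by
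$$y=f_\omega(x)-\zeta-\min\{\zeta,|f_\omega(x)|\}.$$
The gap $f_\omega(x)-y$ lies between $\zeta$ and $2\zeta$. Thus $G(u/2)\le F_x(u)\le G(u)$, which gives the stated constants.

Changing $\omega_j$ changes $y$ only if $\zeta<\psi_j(x)$. The two laws of the whole sample are therefore within total variation distance $1/2$. Under these two laws, the expected errors on the support of $\psi_j$ sum to at least $\frac12\|\psi_j\|_{L^1_{\rho_X}}$. Average over $\omega$ and sum over $j$. ∎

**Proof of Theorem 1** Put $S=1/r_T$.

(a) We have $\gamma T=S$. By Theorem 2 with $g=f^*$, it suffices to show
$$\Psi_{\rho_X}(S/T,T)\le\int_0^{(S/T)^{1/(1+\nu)}}\min\Big\{1,\frac{QS^p}{Tu^{\nu+p}}\Big\}\,du\le Cr_T. \tag{3.7}$$
In the three cases of (2.2), the integral is at most a constant times, respectively,
$$\Big(\frac{S^p}T\Big)^{1/(\nu+p)},\qquad \frac{S^p}T\log T,\qquad \frac{S^p}T\Big(\frac ST\Big)^{(1-\nu-p)/(1+\nu)}.$$
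In each case the corresponding expression equals $r_T$.

(b) Put
$$\Lambda=S^\nu T,\qquad J_0=\Lambda^{p/(1+\nu)},\qquad J_1=\Lambda^{p/(p+\nu)}\ge J_0 .$$
We choose a set of integers $J\subset[J_0,2J_1]$ such that
$$\sum_{j\in J}j^{-(1-\nu)/p}\asymp\Lambda/S^2. \tag{3.8}$$

- If $\nu+p>1$, take the integers in $[J_1,2J_1]$. The sum has order $\Lambda^{1-1/(\nu+p)}$, and $\Lambda=S^{2(\nu+p)}$.
- If $\nu+p=1$, take the integers in $[J_0,J_1]$. Since $p<1$, the sum has order $\log T=\Lambda/S^2$.
- If $\nu+p<1$, take the integers in $[J_0,2J_0]$. The sum has order $\Lambda^{1-(2-p)/(1+\nu)}$, and $\Lambda=S^{2(1+\nu)/(2-p)}$.

Let $(e_j)$ be the standard basis of $\ell^2$, and let $0<\varepsilon\le1/2$ be a small constant. For $j\in J$ put
$$k_j=\Lambda j^{-(1+\nu)/p},\qquad m_j=\varepsilon j^{\nu/p}/\Lambda,\qquad \ell_j=Sj^{-1/p}.$$
Then $k_j\le1$ because $j\ge J_0$, and $\sum_jm_j\le2^{1+\nu/p}\varepsilon\le1$ because $j\le2J_1$. Let $\rho_X$ give mass $m_j$ to $\sqrt{k_j}\,e_j$ and the remaining mass to 0.

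The nonzero eigenvalues of $L_{\rho_X}$ are $m_jk_j=\varepsilon j^{-1/p}$, $j\in J$. For $p<1$,
$$\Gamma_{\rho_X}(u)\le\int_0^\infty\log(1+\varepsilon uw^{-1/p})\,dw=C(\varepsilon u)^p.$$
For $p=1$ we are in the first case, and $\Gamma_{\rho_X}(u)\le\varepsilon u\sum_{j\in J}1/j\le2\varepsilon u$.

Take $\psi_j(x)=\varepsilon\ell_j\langle x,e_j\rangle/\sqrt{k_j}$. Then $T\int\psi_j^\nu\,d\rho_X=\varepsilon^{1+\nu}\le1/2$. By (3.8),
$$\|f_\omega\|_K^2\le\frac{\varepsilon^2S^2}\Lambda\sum_{j\in J}j^{-(1-\nu)/p}\le C\varepsilon^2,\qquad 
\sum_{j\in J}\|\psi_j\|_{L^1_{\rho_X}}=\frac{\varepsilon^2S}\Lambda\sum_{j\in J}j^{-(1-\nu)/p}\ge\frac{c\varepsilon^2}S .$$
For a small enough $\varepsilon$, independent of $T$, all the measures $\rho^\omega$ lie in $\mathcal P$. Lemma 3 gives the claim. ∎

**Proof of Corollary 1** (a) Here $\Gamma_\pi(u)\le N\log(1+u)$. Splitting the integral at $u=1/T$ gives $\Psi_\pi(1,T)\le CN\log^2T/T$. Apply Theorem 2.

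(b) For $m>d/2$, the entropy numbers of the unit ball of $H^m(X)$ in the uniform norm are $O(j^{-m/d})$ [18]. They are no larger in $L^2_{\rho_X}$. Entropy numbers of order $j^{-1/(2p)}$ in that space imply $\mu_j=O(j^{-1/p})$ [19]. Thus $\Gamma_{\rho_X}(u)\le Cu^p$ with $p=d/(2s+d)$, for every $\rho_X$.

Extend $f^*$ to a compactly supported Hölder function on $\mathbb R^d$, and apply a smooth Fourier cutoff at frequency $C\delta^{-1/s}$. This gives $g$ with
$$\|g-f^*\|_\infty\le\delta,\qquad \|g\|_K^2\le C\delta^{-d/s}.$$
Since $\gamma T=\delta^{-1-d/s}$, the first term of (2.3) is at most $C\delta$. By (1.4), so is the last. Since $\nu+p>1$, the first estimate following (3.7) gives
$$\Psi_{\rho_X}(\gamma,T)\le C\big((\gamma T)^p/T\big)^{1/(\nu+p)}=C\delta .$$
Theorem 2 completes the proof. ∎

**Proof of Theorem 3** Fix the inputs. Let $\gamma_t$ be the parameter in use at time $t$, and let $\kappa$ be the index of the last stage begun. Put $Z=\mathbb E\sum_tq_t/\gamma_t$ and $\bar b_t=\mathbb E_tb_t$. By (3.1), $\bar b_t\le q_t$.

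Apply Lemma 1 with $g=f^*$, evaluating $V_{t+1}$ before any restart. Within each stage the differences $V_t-V_{t+1}$ telescope, starting from a value at most $R^2$. By the stopping rule,
$$\sum_t\frac{V_t-V_{t+1}}{\gamma_t}\le R^2\sum_{k\le\kappa}2^k=R^2+2R^2\sum_{k<\kappa}2^k\le R^2+\frac\theta2\sum_t\frac{b_t}{\gamma_t}.$$
The expectation of the right side is at most $R^2+\theta Z/2$.

If $h_t>2B$, then $q_t/\gamma_t\ge c_1h_t^2$, so $4h_t\le\theta q_t/(4\gamma_t)$. Summing (3.2) therefore gives
$$\sum_t\mathbb E|f_t(x_t)-f^*(x_t)|+\frac\theta4Z\le R^2+4\sum_t\mathbb E\big[h_t\mathbf 1\{0<h_t\le2B\}\big]. \tag{3.9}$$
In particular $Z\le CT$. Each stage $k<n-1$ contributes at most $(4/\theta+1)R^2$ to $\sum_tb_t$, and in stage $n-1$ we have $\gamma_t\le1/T$. Hence
$$\sum_t\mathbb E\bar b_t\le Cn+Z/T\le Cn. \tag{3.10}$$

Put $m=T/n$, $\gamma=1/(mr_m)$ and $\bar\nu=\max\{\nu,1\}$. This $\gamma$ is used only in the analysis. Define $W_t$ with it as in Lemma 2.

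Suppose that $0<h_t\le2B$ and $W_t=0$. Then $h_tG(h_t)>\gamma s_t$, so
$$\bar b_t\ge F_{x_t}(h_t/2)\min\Big\{\frac{h_t^2}{4s_t},R^2\Big\}\ge c\min\{\gamma h_t,G(h_t)\}\ge c\min\{\gamma h_t,h_t^{\bar\nu}\}.$$
Thus in every case
$$h_t\mathbf 1\{0<h_t\le2B\}\le W_t+C\bar b_t/\gamma+C\bar b_t^{1/\bar\nu}.$$
Insert this in (3.9). By (3.10), Jensen's inequality and Lemma 2,
$$\frac1T\sum_t\mathbb E|f_t(x_t)-f^*(x_t)|\le C\Big\{\Psi_\pi(\gamma,m)+\frac1{\gamma m}+m^{-1/\bar\nu}\Big\}.$$
Average over the inputs as in the proof of Theorem 2. The first term is then at most $Cr_m$, by (3.7) with $m$ in place of $T$. The second equals $r_m$, and the third is at most $r_m$ by (2.2). ∎

**Proof of Proposition 1** Let $f_t$ now follow (1.1). Put
$$\epsilon_t=1-\tau_t,\qquad h=f^*(x_t)-f_t(x_t),\qquad \chi=\mathbf 1\{\zeta_t\le h\},\qquad w=\epsilon_t-\chi .$$
Then
$$f_{t+1}-f^*=\frac t{t+1}\Big(f_t-f^*-\frac{t+1}t\eta_twK_{x_t}\Big)-\frac{f^*}{t+1}.$$
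Convexity of the squared norm gives
$$(t+1)\|f_{t+1}-f^*\|_K^2\le t\|f_t-f^*\|_K^2+R^2-2(t+1)\eta_t(-wh-\eta_tw^2).$$
Since $w^2\le\epsilon_t+\chi$,
$$-wh-\eta_tw^2\ge\epsilon_t|h|-\eta_t\epsilon_t+\big\{\chi(h-\eta_t)-2\epsilon_th_+\big\}.$$

Consider the conditional mean of the expression in braces, given $x_t$ and the past.

- If $h<0$, it is zero.
- If $0\le h<2\eta_t$, it is at least $-(c_3+c_1)\eta_t^{1+\nu}$, by (1.4).
- If $h\ge2\eta_t$, it is at least $c_1\eta_t^\nu h/2-2\epsilon_th=0$, by (1.3).

Taking expectations and summing, we obtain
$$\sum_{t=1}^T(t+1)\eta_t\epsilon_t\,\mathbb E\|f_t-f^*\|_{L^1_{\rho_X}}\le CT+C\sum_{t=1}^T(t+1)\eta_t^{\nu+2}\le CT .$$
For $t>T/2$ the weights on the left are at least $cT^{1/(\nu+2)}$, which proves the error bound. Its optimality is Theorem 1(b) with $p=1$. ∎
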